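# The Wide-Network Limit of Bilevel Deep Learning for Optimal Control of Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent method for optimal control of obstacle problems builds the obstacle into a neural network and enforces the state equation by a Moreau envelope penalty on the network parameters. We determine which problem this objective represents when the networks become wide. In dimension at least two, the squared embedding loses the state equation completely, for every value of the penalty and proximal parameters. With the ReLU embedding, in the tangent kernel regime and for large penalties, the limit is the control problem in which pushing toward the obstacle costs nothing. The failure also has a local form. For the squared embedding and every smooth, increasing, strictly convex one, the objective has a Legendre condition that fixes the sign of the control. Regular stationary points that violate it are saddles whose Morse index grows without bound. Measuring the proximal distance between states restores the original problem.

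## 1. Introduction

Obstacle problems describe equilibria under a one-sided constraint, and steering such an equilibrium is a nonsmooth bilevel problem [2]. Song, Zeng, Zhang and Zhang [1] recently proposed a mesh-free method for this task. An output layer makes every network state admissible, and a Moreau envelope penalty replaces the lower-level problem.

A discretization is expected to improve under refinement. We therefore ask which control problem the training objective of [1] represents as the width grows. The answer depends on the output layer, and for neither layer proposed in [1] is it the original problem.

### 1.1. Model

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Given $f,y_d\in L^2(\Omega)$ and $\sigma>0$, consider

$$
J^*=\min_{u\in U_{ad}}J(S(u),u),\qquad J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\sigma2\|u\|^2. \tag{1}
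$$

The state $S(u)$ minimizes $\mathscr E(y,u)=\frac12\|\nabla y\|^2-(f+u,y)$ over $Y_{ad}=\{y\in H_0^1(\Omega):y\ge\psi\}$. The control set is $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$, with constants $-\infty\le u_a<u_b\le\infty$. We denote by $u_0$ the point of $[u_a,u_b]$ nearest to zero. Thus $u_0=0$ when there are no control constraints.

### 1.2. Moreau Envelope Reformulations

The Moreau envelope reformulation was introduced in [3] and is exact for convex lower-level problems. For weakly convex ones it enforces lower-level stationarity [4], with quantitative versions in [5]. A second-order surrogate for the lower level is proposed in [6]. These results, like the convergence theorem in [1], concern a fixed parameter space.

The closest negative result we know is due to Bolte, Lê, Pauwels and Vaiter [7]. They show that a different surrogate, based on unrolled gradient steps, erases the lower-level constraint.

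### 1.3. Deep Learning Methods

Global minimizers of the deep Ritz energy converge as the networks grow [8], and dense constraint-preserving architectures are developed in [9]. It is also known that stationarity in the parameters can be weaker than stationarity in the original variable [10, 11]. Functional bilevel optimization avoids this difficulty by differentiating in function space [12], and it has been analyzed for wide networks in [13]. To our knowledge, the wide limit of the parameter-space Moreau penalty has not been identified, and the sign restriction found here is new.

### 1.4. Methodology

Wide networks can represent very fine oscillations, while a proximal step may change the output only by a slowly varying function. The step then cannot remove the oscillations. Behind a nonlinear output layer, however, their energy depends on the level of the output, so they exert a force on the state.

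For the local result, we combine this observation with the classical high-frequency proof of Legendre's condition. For the global results, we place oscillations near finitely many points, at the output level where the state touches the obstacle. They cost almost no energy there, but they obstruct the proximal step. Constructions on sets of small capacity go back to Cioranescu and Murat [14] and were used for the obstacle complementarity set in [15].

### 1.5. Contributions

- We show that regular local minimizers for wide networks cannot push toward the obstacle (Theorem 2).
- For the squared embedding, we show that every admissible state is asymptotically feasible for every admissible control (Theorem 3). This covers fully connected networks of any depth with the activations named in [1].
- For the ReLU embedding, we characterize the asymptotically feasible pairs and compute the limiting value (Theorem 4).
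- We show that a proximal term in the state space recovers (1) (Proposition 9).

### 1.6. Organization

Section 2 recalls the penalized problem, and section 3 specifies the networks. Section 4 states and proves the main results. Section 5 gives an example, section 6 treats the modified penalty, and section 7 concludes.

## 2. Preliminaries

### 2.1. Constraint Embeddings

Fix a closed ball $B\supset\overline\Omega$ and write $C^k=C^k(B)$. We assume $\psi\in C^1\cap H_0^1(\Omega)$ and $\Delta\psi\in L^2(\Omega)$. For $w=y-\psi$, the energy equals, up to a term independent of $w$,

$$
E_u(w)=\tfrac12\|\nabla w\|^2-(g_u,w),\qquad g_u=f+u+\Delta\psi,
$$

on the cone $K=\{w\in H_0^1(\Omega):w\ge0\}$. Poincaré's inequality gives

$$
E_u(w)\ge\tfrac14\|\nabla w\|^2-C_\Omega\|g_u\|^2. \tag{2}
$$

Let $m\in C^\infty(B)$ be positive in $\Omega$ and zero on $\partial\Omega$. A network $N_\theta$ defines the state $y_\theta=\psi+W(N_\theta)$. The two embeddings in [1] are

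$$
W_{\rm sq}(N)=mN^2,\qquad W_+(N)=(mN-\psi)^+ .
$$

Both map $C^1$ continuously onto a dense subset of $K$. For density, take $N=(\varphi/m+\delta)^{1/2}$ with $0\le\varphi\in C_c^\infty(\Omega)$ and $\delta\downarrow0$ in the first case. In the second, take $N=\varphi/m$ with $\varphi\in C_c^\infty(\Omega)$ close to $\psi+w$.

We also consider $W_\Phi(N)=m\Phi(N)$, where $\Phi\ge0$ is smooth and

$$
\Phi(s)<\Phi(t)\quad\Longrightarrow\quad|\Phi'(s)|<|\Phi'(t)|. \tag{3}
$$

This holds for the square and for every increasing, strictly convex $\Phi$, such as the exponential and Softplus.

### 2.2. The Penalized Problem

For $c,\gamma>0$, set $e(\theta,u)=E_u(W(N_\theta))$ and

$$
e_\gamma(\theta,u)=\min_z\Big\{e(z,u)+\frac{|z-\theta|^2}{2\gamma}\Big\},\qquad G=e-e_\gamma\ge0 .
$$

Here $z$ ranges over all parameters of the architecture of $\theta$. Up to normalization by $|\Omega|$, the training objective of [1] is

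$$
\Psi(\theta,u)=J(y_\theta,u)+c\,G(\theta,u).
$$

A minimizing $z$ is called a *proximal point*. By (2), one exists, and every proximal point satisfies

$$
0\le G(\theta,u)\le e(\theta,u)-e(z,u),\qquad |z-\theta|^2\le2\gamma\big(e(\theta,u)+C_\Omega\|g_u\|^2\big). \tag{4}
$$

At width $n$, we let $\theta$ range over a set $\Theta_n$ and $u$ over a set $U_n\subset U_{ad}$. We always assume $\operatorname{dist}(u,U_n)\to0$ for each $u\in U_{ad}$. The optimal value is

$$
V_n(c,\gamma)=\inf_{\Theta_n\times U_n}\Psi .
$$

## 3. Neural Network Approximations

All networks below depend smoothly on $x$ and $\theta$, and $D$ denotes differentiation in the parameters. We use the following assumptions.

**(A1)** For each $R>0$ there is $\Lambda_R$ with the following property. Every $h\in C^1$ is the $C^1$ limit of networks $N_{\theta_n}$, $\theta_n\in\Theta_n$, such that for large $n$
$$\|\nabla(N_z-N_{\theta_n})\|_{L^\infty(B)}\le\Lambda_R\quad\text{whenever }|z-\theta_n|\le R.$$

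**(A2)** For each $R>0$ there are $\Lambda_R$ and $\varepsilon_n\to0$ such that, for all $z$ within distance $R$ of $\Theta_n$,
$$\|DN_z[s]\|_{C^2}\le\Lambda_R|s|,\qquad\|D^2N_z[s,s']\|_{C^2}\le\varepsilon_n|s||s'|.$$

**(A3)** There is a dense subspace $\mathcal H\subset C^2$ such that, for every $h\in\mathcal H$ and all $\theta_n\in\Theta_n$, some bounded sequence $v_n$ satisfies $DN_{\theta_n}[v_n]\to h$ in $C^2$.

Assumptions (A2) and (A3) describe the tangent kernel, or lazy, regime [16, 17] with a universal kernel.

**Proposition 1.** *Let the activation $\varsigma$ be Softplus, Swish or $\tanh$.*

*(a) Consider the networks*
$$N_\theta(x)=a_0+n^{-1/2}\sum_{i=1}^na_i\,\varsigma(\omega_i\cdot x+b_i),\qquad p_i=(\omega_i,b_i),$$
*with all parameters trainable. Let $(p_i^0)$ be equidistributed in $P=[-1,1]^{d+1}$, as independent uniform samples are almost surely, and let $r_n\downarrow0$. Then (A1)–(A3) hold for*
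$$\Theta_n=\{\theta:\ |a_i|<2,\ |p_i-p_i^0|<r_n\ \text{ for }1\le i\le n\}.$$

*(b) Fix $L\ge1$. Let $\Theta_n$ consist of all ordinary, unscaled, fully connected networks with $L$ hidden layers of widths at most $n$ and an affine output layer. Then (A1) holds.*

The proof uses the density argument of [18] and the replication of units from [19]. That reparametrization can alter parameter derivatives is familiar from [20].

*Proof.* (a) Write $\varsigma_p(x)=\varsigma(\omega\cdot x+b)$. Within distance $R$ of $\Theta_n$, each $(a_i,p_i)$ stays in a fixed compact set. On that set, $(a,p)\mapsto a\varsigma_p\in C^2$ has bounded derivatives. The Cauchy–Schwarz inequality gives (A2) with $\varepsilon_n=O(n^{-1/2})$.

Let $\pi$ be the uniform probability on $P$, and let $\mathcal H$ consist of the functions $h=\int\alpha(p)\varsigma_p\,d\pi$ with $\alpha\in C(P)$. The direction with components $n^{-1/2}\alpha(p_i^0)$ in the weights $a_i$ is bounded. Its image under $DN_{\theta_n}$ is $n^{-1}\sum_i\alpha(p_i^0)\varsigma_{p_i}$, which tends to $h$ in $C^2$.

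If $\mathcal L\in(C^2)^*$ annihilates $\mathcal H$, then $\mathcal L(\varsigma_p)=0$ on $P$. Differentiate in $\omega$ at $\omega=0$. Since no derivative of $\varsigma$ vanishes identically on $[-1,1]$, the functional $\mathcal L$ annihilates every monomial and is zero. This proves (A3).

Finally, the networks with $a_0=0$, $a_i=n^{-1/2}\alpha(p_i^0)$ and $p_i=p_i^0$ converge to $h$. Density and (A2) then give (A1).

(b) For the three activations respectively, put $\beta=1,1,2$ and $\kappa(t)=e^{-t},\,-te^{-t},\,2e^{-2t}$. Choose $t_n\to\infty$ with $|\kappa(t_n)|=n^{-1/2}$ for large $n$. Then

$$
\tilde\varsigma_n(s):=\frac{\varsigma(s-t_n)-\varsigma(-\infty)}{\kappa(t_n)}\longrightarrow e^{\beta s}\quad\text{in }C^2_{\rm loc}(\mathbb R).
$$

The function $\iota(t)=\varsigma(t)-\varsigma(-t)$ equals $t$ or $2\tanh t$. Let $X^\ell(x)$ be its $\ell$-fold iterate, applied coordinatewise. As $X=X^{L-1}$ is a diffeomorphism onto its image, the sums
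$$h=\sum_{j=1}^r\alpha_je^{\beta\omega_j\cdot X},\qquad|\omega_j|\le1,$$
are dense in $C^1$. It suffices to treat these sums, with $\Lambda_R$ independent of $h$.

Fix an integer $k$. In layer $\ell<L$, use $k^\ell$ copies of each of the $2d$ units $\varsigma(\pm X_i^{\ell-1})$. The next layer reads off $X^\ell$ by averaging the copies and subtracting. In layer $L$, use $\lfloor n/r\rfloor$ copies of $\varsigma(\omega_j\cdot X-t_n)$, each with output weight $\alpha_j/(\lfloor n/r\rfloor\kappa(t_n))$. Let the output bias cancel the contribution of $\varsigma(-\infty)$. Then $N_{\theta_n}\to h$ in $C^1$, and the vector $a$ of output weights has Euclidean norm bounded in $n$.

Now perturb all parameters by a vector of norm at most $R$. We measure layers in the $C^1$ norm of Euclidean-valued functions. We claim that, for $\ell<L$, layer $\ell$ has norm $O(k^{\ell/2})$ and its averaged readout is $\tilde X^\ell=X^\ell+O(k^{-1/2})$.

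This is clear for the input layer $\ell=0$. If it holds for $\ell-1$, the preactivations of layer $\ell$ differ from copies of $\pm\tilde X^{\ell-1}$ by a vector of norm $O(k^{(\ell-1)/2})$. Since $\varsigma'$ and $\varsigma''$ are bounded, the same estimate holds after activation. The readout has operator norm $O(k^{-\ell/2})$, which proves the claim.

Up to a sign and an additive constant, the perturbed network is therefore

$$
n^{-1/2}\sum_i(a_i+\delta a_i)\,\tilde\varsigma_n\big(\omega_{j(i)}\cdot\tilde X^{L-1}+\epsilon_i\big),
$$

where the vector $(\epsilon_i)$ has $C^1$ norm $O(k^{(L-1)/2})$. For fixed $h$ and $k$, deleting the $\epsilon_i$ changes this function by $O(n^{-1/2})$ in $C^1$. The remaining terms with $\delta a_i$ have a $C^1$ bound independent of $h$, $k$ and $n$. The terms with $a_i$ differ from their unperturbed values by $O(k^{-1/2})$, with a constant depending on $h$. Choosing first $k$ and then $n$ large proves (A1). ∎

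## 4. Analysis of the Wide-Network Limit

### 4.1. Main Results

For a smooth embedding, call $(\theta,u)$ *$M$-regular* if $\|N_\theta\|_{C^2}+\|u\|\le M$, its proximal point $z$ is unique, and

$$
\nabla_\theta^2e(z,u)+\gamma^{-1}I\succeq M^{-1}I .
$$

For $M\ge2\gamma$, the last two conditions follow from the hypothesis in [1] that $e$ is $\rho$-weakly convex and $\gamma<1/(2\rho)$. Under (A2), they also follow from the first condition whenever $\gamma\le\gamma_0(M)$, where $\gamma_0(M)$ is independent of $n$. Indeed, (4) then confines the proximal points to the unit ball about $\theta$, on which $\nabla_\theta^2e$ is bounded uniformly in $n$.

**Theorem 2 (sign of the control).** *Assume (A2) and (A3). Let $W=W_\Phi$ satisfy (3), and let the sets $U_n$ be convex. For all $c,\gamma,M,\varepsilon>0$ and $k\in\mathbb N$, there is $n_0$ such that the following holds for $n\ge n_0$. If $(\theta,u)\in\Theta_n\times U_n$ is $M$-regular,*
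$$(\nabla_u\Psi(\theta,u),u'-u)\ge0\quad\text{for all }u'\in U_n,\qquad\text{and}\qquad\|(u_0-u)^+\|\ge\varepsilon,$$
*then $\nabla^2_\theta\Psi(\theta,u)$ has at least $k$ negative eigenvalues.*

In particular, when $\Theta_n$ is open, $M$-regular local minimizers satisfy $\|(u_0-u_n)^+\|\to0$. Without control constraints, they cannot approximate an optimal control that has a nonzero negative part.

**Theorem 3 (squared embedding).** *Assume (A1), $d\ge2$ and $W=W_{\rm sq}$, and let $\gamma>0$. For every $(y,u)\in Y_{ad}\times U_{ad}$ there are $(\theta_n,u_n)\in\Theta_n\times U_n$ with*
$$
y_{\theta_n}\to y\ \text{ in }H_0^1(\Omega),\qquad u_n\to u\ \text{ in }L^2(\Omega),\qquad G(\theta_n,u_n)\to0. \tag{5}
$$
*Consequently, for every $c>0$,*
$$
\lim_{n\to\infty}V_n(c,\gamma)=J_0:=\tfrac12\|(\psi-y_d)^+\|^2+\tfrac\sigma2\|u_0\|^2 .
$$
*Whenever $\Psi(\theta_n,u_n)-V_n\to0$, the pairs $(y_{\theta_n},u_n)$ converge in $L^2\times L^2$ to $(\max\{y_d,\psi\},u_0)$.*

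The limiting control does not depend on the target. The second stage of the method in [1] leaves the control unchanged, so it cannot correct this.

For the ReLU embedding, half of the state equation survives. Define the set of *subsolution pairs*

$$
\mathcal S=\{(y,u)\in Y_{ad}\times U_{ad}:\ \mathscr E(y,u)\le\mathscr E(y',u)\ \text{ for all }y'\in Y_{ad}\text{ with }y'\le y\}.
$$

To retain the boundary condition in the limit, we add one assumption.

**(A4)** Either $\partial\Omega$ is smooth and $\nabla m\ne0$ on it, or $\Omega=(0,1)^d$ and $m=\prod_ix_i(1-x_i)$.

**Theorem 4 (ReLU embedding).** *Assume (A1)–(A4), $d\ge2$ and $W=W_+$, and let $\gamma>0$.*

*(i) A pair $(y,u)$ admits an approximation (5) if and only if it belongs to $\mathcal S$.*

*(ii) The minimum $J_{\rm sub}=\min_{\mathcal S}J$ is attained, and*
$$
\lim_{c\to\infty}\liminf_{n\to\infty}V_n(c,\gamma)=\lim_{c\to\infty}\limsup_{n\to\infty}V_n(c,\gamma)=J_{\rm sub}.
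$$

*(iii) Every minimizer of $J$ over $\mathcal S$ satisfies $u\ge u_0$, and*
$$
J_{\rm sub}=\inf\{J(S(u-\mu),u):\ u\in U_{ad},\ 0\le\mu\in L^2(\Omega)\}. \tag{6}
$$

Thus the network supplies a second control $\mu$, which pushes toward the obstacle and is never charged for.

### 4.2. Some Useful Lemmas

The first two lemmas concern the smooth embeddings $W_\Phi$.

**Lemma 5.** *Let $(\theta,u)$ be $M$-regular with proximal point $z$, and put $A=\nabla_\theta^2e(z,u)$. Then $\Psi$ is $C^2$ near $(\theta,u)$, we have $\nabla_u\Psi=\sigma u-c(y_\theta-y_z)$, and*
$$
v^\top\nabla_\theta^2\Psi\,v\le v^\top\nabla^2_\theta[J(y_\theta,u)]\,v+c\,v^\top\big(\nabla_\theta^2e(\theta,u)-A\big)v+cM|Av|^2. \tag{7}
$$

*Proof.* By (4) and uniqueness, the proximal points of nearby pairs are close to $z$. The implicit function theorem applies to $\nabla_\theta e(z,u)+(z-\theta)/\gamma=0$. It shows that the proximal point is a smooth function of $(\theta,u)$, with $\partial_\theta z=(I+\gamma A)^{-1}$. Hence $\nabla_ue_\gamma=-W(N_z)$, $\nabla_\theta e_\gamma=(\theta-z)/\gamma$, and
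$$\nabla_\theta^2e_\gamma=A-A(A+\gamma^{-1}I)^{-1}A\succeq A-MA^2.$$
Both formulas follow. ∎

The next lemma is the Legendre condition. On $C^1$, define the smooth functionals
$$F(N)=E_u(m\Phi(N)),\qquad T(N)=\tfrac12\|\psi+m\Phi(N)-y_d\|^2.$$

**Lemma 6.** *Let $N,Z\in C^1$ satisfy $|\Phi'(N)|<|\Phi'(Z)|$ on an open ball $B_0\subset\Omega$. For $\Gamma\ge0$, put*
$$
Q(\eta)=T''(N)[\eta,\eta]+c\big(F''(N)-F''(Z)\big)[\eta,\eta]+\Gamma\sup_{\|h\|_{C^2}\le1}\big|F''(Z)[\eta,h]\big|^2 .
$$
*For every $k$ there are $\eta_1,\dots,\eta_k\in\mathcal H$ with $\max_{|\tau|=1}Q(\sum_i\tau_i\eta_i)<0$.*

*Proof.* Differentiating twice gives
$$
F''(N)[\eta,h]=\int_\Omega m^2\Phi'(N)^2\,\nabla\eta\cdot\nabla h+\mathbf b\cdot(\eta\nabla h+h\nabla\eta)+b_0\,\eta h\,dx,
$$
with coefficients $\mathbf b\in L^\infty$ and $b_0\in L^2$ depending on $N$ and $u$. The form $T''(N)$ contains only a term of the last type.

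Choose nonzero $\varphi_1,\dots,\varphi_k\in C_c^\infty(B_0)$ with disjoint supports, and set $\eta_i^\lambda=\lambda^{-1}\varphi_i\sin(\lambda x_1)$. As $\lambda\to\infty$, these functions tend to zero uniformly. In the weak-* topology of $L^\infty$, we have $\nabla\eta_i^\lambda\to0$ and $|\nabla\eta_i^\lambda|^2\to\varphi_i^2/2$.

The functionals $F''(Z)[\eta_i^\lambda,\cdot]$ are therefore uniformly bounded on $C^1$ and tend to zero pointwise. They tend to zero uniformly on the unit ball of $C^2$, which is precompact in $C^1$. It follows that, uniformly for $|\tau|=1$,

$$
Q\Big(\sum_i\tau_i\eta_i^\lambda\Big)\longrightarrow\frac c2\sum_i\tau_i^2\int_\Omega m^2\big(\Phi'(N)^2-\Phi'(Z)^2\big)\varphi_i^2\,dx<0 .
$$

Fix a large $\lambda$. Since $Q$ is locally Lipschitz on $C^1$, we may replace each $\eta_i^\lambda$ by a nearby element of $\mathcal H$. ∎

We next construct outputs that resist all slowly varying perturbations.

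**Lemma 7.** *Let $d\ge2$, $W\in\{W_{\rm sq},W_+\}$ and $w\in K$. There are $N_k\in C^1$ with $W(N_k)\to w$ in $H_0^1(\Omega)$ that have the following property. Suppose that, along a subsequence, $h_k\in C^1$ have uniformly bounded gradients and $W(N_k+h_k)\rightharpoonup w'$ in $H_0^1(\Omega)$. Then $w'=w$ if $W=W_{\rm sq}$, and $0\le w'\le w$ if $W=W_+$.*

*Proof.* Choose $\bar N_k\in C^1$ with $W(\bar N_k)\to w$, and a dense sequence of distinct points $x^j\in\Omega$. Points have zero $H^1$ capacity when $d\ge2$. Hence there are $\chi_k\in C_c^\infty(\Omega)$, with values in $[0,1]$ and equal to one near $x^1,\dots,x^k$, such that
$$\|\chi_k\|_{H^1}\,\|W(\bar N_k)\|_{W^{1,\infty}}\to0 .$$

For $j\le k$, take disjoint balls $B_{j,k}\subset\{\chi_k=1\}$ centered at $x^j$, of radius at most $1/k$. Choose a smooth $\zeta_k$ supported in their union with

$$
0\le\zeta_k\le k^{-2},\qquad\|\nabla\zeta_k\|_{L^2(B_{j,k})}=k\quad(j\le k).
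$$

On each ball, a multiple of a nonnegative bump times $1+\sin(\lambda x_1)$ will do, with $\lambda$ large.

Let $N_*=0$ for $W_{\rm sq}$ and $N_*=\psi/m$ for $W_+$, and define
$$N_k=(1-\chi_k)\bar N_k+\chi_kN_*-\zeta_k.$$
Since $(1-\chi_k)\zeta_k=0$, we obtain in the respective cases

$$
W_{\rm sq}(N_k)=(1-\chi_k)^2W_{\rm sq}(\bar N_k)+m\zeta_k^2,\qquad W_+(N_k)=(1-\chi_k)W_+(\bar N_k).
$$

As $\|m\zeta_k^2\|_{H^1}=O(k^{-2}k^{3/2})$, we have $W(N_k)\to w$ in both cases.

Now let $h_k$ be as in the statement, and fix $j$. The functions $W(N_k+h_k)/m$ are bounded in $H^1$ on a fixed neighborhood of $x^j$. On $B_{j,k}$ they equal $(h_k-\zeta_k)^2$ or $(h_k-\zeta_k)^+$, respectively.

In the squared case, suppose that $|h_k(x^j)|\ge2\delta>0$ infinitely often. For large such $k$, we have $|h_k-\zeta_k|\ge\delta$ on $B_{j,k}$, so
$$\|\nabla[(h_k-\zeta_k)^2]\|_{L^2(B_{j,k})}\ge2\delta(k-C).$$
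This contradicts the $H^1$ bound. Hence $h_k(x^j)\to0$ for every $j$, and equicontinuity gives $h_k\to0$ uniformly on $\Omega$. The inequality
$$\big|\sqrt{W(N_k+h_k)}-\sqrt{W(N_k)}\big|\le\sqrt m\,|h_k|$$
then yields $w'=w$.

In the ReLU case, $h_k(x^j)\ge2\delta$ similarly forces $\|\nabla(h_k-\zeta_k)^+\|_{L^2(B_{j,k})}\ge k-C$. Hence $h_k^+\to0$ uniformly on $\Omega$. Since $0\le W(N_k+h_k)\le W(N_k)+mh_k^+$, we get $0\le w'\le w$. ∎

The last lemma gives the converse for the ReLU embedding. It requires no bound on the energy.

**Lemma 8.** *Assume (A2)–(A4) and $W=W_+$. Suppose that, along a subsequence, $(\theta_n,u_n)\in\Theta_n\times U_n$ satisfy $G(\theta_n,u_n)\to0$ and $(y_{\theta_n},u_n)\rightharpoonup(y,u)$ in $L^2\times L^2$. Then $(y,u)\in\mathcal S$.*

*Proof.* Clearly $u\in U_{ad}$. Put $w_n=y_{\theta_n}-\psi$ and $w=y-\psi$. Fix $t>0$ and $h\in\mathcal H$ with $h>0$ on $\overline\Omega$, and take $v_n$ from (A3). By (A2),
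$$N_{\theta_n-tv_n}=N_{\theta_n}-th_n,\qquad h_n\to h\ \text{ in }C^2.$$

Set $q=mh$, $q_n=mh_n$ and $s_n=\min\{w_n,tq_n\}$. For large $n$ we have $q_n\ge0$ in $\Omega$, so $W_+(N_{\theta_n-tv_n})=w_n-s_n$. The gradient of $w_n-s_n$ vanishes almost everywhere on $\{w_n\le tq_n\}$, while $s_n=tq_n$ elsewhere. Therefore
$$(\nabla s_n,\nabla(w_n-s_n))=-t(\Delta q_n,w_n-s_n).$$
Using $\theta_n-tv_n$ as a competitor in the definition of $e_\gamma$ gives

$$
\tfrac12\|\nabla s_n\|^2-t(\Delta q_n,w_n-s_n)-(g_{u_n},s_n)\le G(\theta_n,u_n)+C_ht^2, \tag{8}
$$

with $C_h$ independent of $t$ and $n$.

By (8), $s_n$ is bounded in $H_0^1(\Omega)$. Thus $\min\{w_n,tq\}$ is precompact in $L^2(\Omega)$. Pass to a subsequence along which it converges almost everywhere for every integer $t$. Since $q>0$ in $\Omega$, the sequence $w_n$ then converges almost everywhere in $[0,\infty]$. Being bounded in $L^2$, it has the weak limit $w$ as its pointwise limit.

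For every $h$ and $t$ as above, we now have $s_n\to s=\min\{w,tq\}$ strongly in $L^2$. Drop the first term in (8), let $n\to\infty$, divide by $t$, and let $t\downarrow0$. Since $s/t\to q\mathbf 1_{\{w>0\}}$ boundedly,

$$
(w,-\Delta q)\le(g_u\mathbf 1_{\{w>0\}},q). \tag{9}
$$

By density, (9) holds for all $q=mh$ with $h\in C^2$ and $h\ge0$ on $\overline\Omega$.

Let $e^{\tau\Delta}$ be the Dirichlet heat semigroup. The function $q=e^{2\tau\Delta}w$ is nonnegative, smooth on $\overline\Omega$ and zero on $\partial\Omega$; on the cube, smoothness follows by odd reflection. By (A4) and Hadamard's lemma, $q/m$ extends smoothly to $B$. Hence (9) gives
$$\|\nabla e^{\tau\Delta}w\|^2\le\|g_u\|\,\|w\|.$$
Letting $\tau\downarrow0$ shows that $w\in K$.

Applying (9) to nonnegative test functions and using density, we find $(\nabla w,\nabla q)\le(g_u\mathbf 1_{\{w>0\}},q)$ for all $q\in K$. Let $w'\in K$ with $w'\le w$. Then $q=w-w'$ vanishes on $\{w=0\}$, and convexity gives
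$$E_u(w')-E_u(w)\ge(g_u,q)-(\nabla w,\nabla q)\ge0.$$
Thus $(y,u)\in\mathcal S$. ∎

### 4.3. Proof of Theorem 2

Suppose that the assertion fails at points $(\theta_n,u_n)$ for infinitely many $n$, and let $z_n$ be their proximal points. By (4), $|z_n-\theta_n|\le R$ for some $R$. By (A2), both $N_{\theta_n}$ and $N_{z_n}$ are bounded in $C^2$. Along a subsequence they converge in $C^1$ to limits $N$ and $Z$.

By Lemma 5, the first-order condition says that $u_n$ is the point of $U_n$ nearest to
$$\xi_n=\frac c\sigma(y_{\theta_n}-y_{z_n}),\qquad\text{and}\qquad\xi_n\to\xi=\frac c\sigma\,m\big(\Phi(N)-\Phi(Z)\big).$$
Thus $\|u_n-\xi\|\to\operatorname{dist}(\xi,U_{ad})$, so $u_n$ converges strongly to the projection $u$ of $\xi$ onto $U_{ad}$.

This projection is pointwise and monotone, and $\|(u_0-u)^+\|\ge\varepsilon$. Hence the continuous function $\xi$ is negative on some ball $B_0\subset\Omega$. By (3), $|\Phi'(N)|<|\Phi'(Z)|$ there.

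Apply Lemma 6 with $\Gamma=cM\Lambda_R^2$, and let $v_{n,i}$ be the directions that (A3) provides for $\eta_i$. For $|\tau|=1$, put $v_n=\sum_i\tau_iv_{n,i}$ and $\eta=\sum_i\tau_i\eta_i$. By (A2), both $DN_{\theta_n}[v_n]$ and $DN_{z_n}[v_n]$ tend to $\eta$. In the chain rule, all terms containing $D^2N$ tend to zero.

With $A_n=\nabla^2_\theta e(z_n,u_n)$, it follows that the first two terms on the right of (7) converge to the first two terms of $Q(\eta)$. Moreover, uniformly for $|s|\le1$,
$$s^\top A_nv_n=F''(Z)\big[\eta,DN_{z_n}[s]\big]+o(1),$$
so that
$$|A_nv_n|\le\Lambda_R\sup_{\|h\|_{C^2}\le1}|F''(Z)[\eta,h]|+o(1).$$

Therefore $v_n^\top\nabla_\theta^2\Psi(\theta_n,u_n)v_n\le Q(\eta)+o(1)$, uniformly in $\tau$. For large $n$, this is negative for every unit vector $\tau$. The Hessian is then negative definite on a $k$-dimensional subspace, which is a contradiction. ∎

### 4.4. Proof of Theorem 3

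Put $w=y-\psi$, choose $u_n\in U_n$ with $u_n\to u$, and set
$$R^2=2\gamma\big(E_u(w)+C_\Omega\|g_u\|^2\big)+1.$$
Apply (A1) with this radius to each function $N_k$ of Lemma 7. If $k(n)\to\infty$ slowly enough, we obtain $\theta_n\in\Theta_n$ that satisfy the gradient bound in (A1) and
$$\|N_{\theta_n}-N_{k(n)}\|_{C^1}\to0,\qquad W(N_{\theta_n})\to w\ \text{ in }H_0^1(\Omega).$$

Let $z_n$ be a proximal point of $(\theta_n,u_n)$. By (2) and (4), $W(N_{z_n})$ is bounded in $H_0^1(\Omega)$, and $|z_n-\theta_n|\le R$ for large $n$. The functions $N_{z_n}-N_{k(n)}$ therefore have uniformly bounded gradients. By Lemma 7, every weak accumulation point $w'$ of $W(N_{z_n})$ equals $w$. In particular,

$$
E_u(w')\ge E_u(w). \tag{10}
$$

Weak lower semicontinuity gives
$$\liminf_n e(z_n,u_n)\ge E_u(w)=\lim_n e(\theta_n,u_n),$$
and (4) yields $G(\theta_n,u_n)\to0$. This proves (5).

The $L^2$ closure of $Y_{ad}\times U_{ad}$ is $\{y\ge\psi\}\times U_{ad}$. On this set, the strongly convex functional $J$ attains its minimum $J_0$ at $(\max\{y_d,\psi\},u_0)$. We have $V_n\ge J_0$ because $G\ge0$, and $\limsup_n V_n\le J_0$ by (5). Strong convexity gives the last assertion. ∎

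### 4.5. Proof of Theorem 4

(i) Let $(y,u)\in\mathcal S$ and repeat the construction of section 4.4 with $W_+$. Lemma 7 now gives $0\le w'\le w$, so (10) holds by the definition of $\mathcal S$. This proves (5). The converse is Lemma 8.

(ii) Part (i) gives $\limsup_nV_n(c,\gamma)\le\inf_{\mathcal S}J<\infty$ for every $c$. The quantity $\liminf_nV_n(c,\gamma)$ is nondecreasing in $c$, so it has a limit $\underline V\le\inf_{\mathcal S}J$.

Choose $c_j\to\infty$, $n_j\uparrow\infty$ and points of $\Theta_{n_j}\times U_{n_j}$ at which $J+c_jG\le\underline V+1/j$. Their states and controls are bounded in $L^2$, and $G\to0$. By Lemma 8, a weak accumulation point lies in $\mathcal S$. Its cost is at most $\underline V$ by weak lower semicontinuity. This proves both attainment and the two limits.

(iii) For $w'\le w$ and $\tilde u\ge u$,

$$
E_{\tilde u}(w')-E_{\tilde u}(w)=E_u(w')-E_u(w)+(\tilde u-u,w-w')\ge E_u(w')-E_u(w).
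$$

Raising the control therefore preserves the subsolution property. Replacing $u$ by $\max\{u,u_0\}$ strictly lowers $J$ unless $u\ge u_0$, which proves the first claim. The same inequality shows that $(S(u-\mu),u)\in\mathcal S$ for all $u\in U_{ad}$ and $\mu\ge0$.

Conversely, let $(\psi+w,u)\in\mathcal S$, and let $w_\lambda$ minimize $E_u(w')+\frac\lambda2\|(w'-w)^+\|^2$ over $w'\in K$. Its optimality condition reads
$$\psi+w_\lambda=S(u-\mu_\lambda),\qquad\mu_\lambda=\lambda(w_\lambda-w)^+.$$
The minimal value is at most $E_u(w)$. Hence $w_\lambda$ is bounded in $H_0^1(\Omega)$, and every weak limit $\bar w$ as $\lambda\to\infty$ satisfies $0\le\bar w\le w$ and $E_u(\bar w)\le E_u(w)$. Strict convexity and the definition of $\mathcal S$ force $\bar w=w$. Thus $w_\lambda\to w$ in $L^2$, and (6) follows. ∎

## 5. An Example

Let $\psi=0$, $f=1$ and $U_{ad}=L^2(\Omega)$. The uncontrolled state $y^0=S(0)$ solves $-\Delta y^0=1$ and is positive in $\Omega$. Take $y_d=y^0/2$.

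For $0\le t\le1$, the constant control $-t$ produces the state $(1-t)y^0$, with cost
$$\tfrac12\big(\tfrac12-t\big)^2\|y^0\|^2+\tfrac\sigma2t^2|\Omega|.$$
Taking $t$ small shows that $J^*<J(y^0,0)$. Also $J^*>0$, since the minimum is attained [2] and zero cost would require $u=0$ and $y^0=y_d$. In contrast, $J_0=J_{\rm sub}=0$, as one sees by taking $u=0$ and $\mu=1/2$ in (6).

Every control $u\ge0$ satisfies $S(u)\ge y^0$, so $J(S(u),u)\ge J(y^0,0)$. Thus no limiting control allowed by Theorems 2–4 does better than applying no control, even if the state is afterwards recomputed exactly.

The two benchmarks in [1] with known exact solutions, Examples 1 and 3, have nonnegative optimal controls. They therefore do not test the sign restriction in Theorem 2.

## 6. Extension: A Proximal Term in the State Space

The embeddings cause no inconsistency if the proximal distance is measured between states. In the spirit of [3, 12], define

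$$
\tilde G_n(\theta,u)=e(\theta,u)-\inf_{z\in\Theta_n}\Big\{e(z,u)+\frac{\|y_z-y_\theta\|^2}{2\gamma}\Big\}\ge0,
$$

and let $\tilde V_n$ be the infimum of $J+c\tilde G_n$ over $\Theta_n\times U_n$.

**Proposition 9.** *Assume (A1) and $W\in\{W_{\rm sq},W_+\}$. For each $\gamma>0$ there is $C$ such that, for all $c>0$,*
$$J^*-C/c\le\liminf_n\tilde V_n\le\limsup_n\tilde V_n\le J^*.$$

*Proof.* We have $\tilde G_n\le\mathscr E(y_\theta,u)-\mathscr E(S(u),u)$. Approximating an optimal pair gives the upper bound.

For the lower bound it suffices to consider $y=y_\theta$ and $u$ with $J(y,u)\le J^*+1$. The minimizer of $\mathscr E(y',u)+\|y'-y\|^2/(2\gamma)$ over $y'\in Y_{ad}$ is a Lipschitz function of $u+y/\gamma\in H^{-1}(\Omega)$. It therefore ranges over a precompact subset of $H_0^1(\Omega)$. By (A1) and section 2.1, network states approximate this subset uniformly. Up to a uniform error $o(1)$, we may thus take the infimum in $\tilde G_n$ over $Y_{ad}$.

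Let $\lambda_1$ be the first Dirichlet eigenvalue, and put $\delta=\|y-S(u)\|$ and $t=\min\{1,\gamma\lambda_1/2\}$. Testing with $y+t(S(u)-y)$ and using convexity gives
$$\tilde G_n\ge\Big(\frac{t\lambda_1}2-\frac{t^2}{2\gamma}\Big)\delta^2-o(1)\ge\frac{t\lambda_1}4\delta^2-o(1).$$
Also $J(y,u)\ge J(S(u),u)-C\delta\ge J^*-C\delta$. Adding $c$ times the first estimate and minimizing over $\delta$ completes the proof. ∎

## 7. Conclusions and Perspectives

A nonlinear constraint embedding and a parameter-space Moreau penalty interact so that widening the network changes the control problem. The squared embedding removes the state equation. The ReLU embedding replaces it by an inequality. For smooth embeddings satisfying (3), second-order optimality already restricts the sign of the control.

Our results concern the objective with exact integrals, and the width tends to infinity before the penalty parameter does. They do not contradict the fixed-architecture stationarity theorem or the experiments of [1], whose particular ResNet is not analyzed here. Three questions remain open.

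- Can a penalty that grows fast enough with the width restore consistency, and at what rate must it grow?
- How long does the stochastic algorithm of [1] stay near the saddles described in Theorem 2?
- Does the penalty of section 6 admit an equally cheap single-loop algorithm? Its inner problem need not be convex in the parameters.
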